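# Algebraic computation of the quaternion CPD under Kruskal's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quaternion canonical polyadic decomposition (Q-CPD) of Flamant, Luciani, Miron and Zniyed writes a third-order quaternion tensor as a sum of $F$ terms, each with two quaternion factors and a real middle factor. It is unique when the Kruskal ranks satisfy $k_A+k_B+k_C\ge 2F+2$. We prove that, for exact data, the same inequality suffices to compute it by randomized linear algebra and one eigenvalue decomposition. No genericity or full column rank assumption is needed. The number of arithmetic operations is polynomial when $k_A+k_C\ge F+F/\log_2F$, hence whenever $k_B\le F-F/\log_2F$, and also when one of the three Kruskal ranks equals $F$. In all remaining cases it is at most $F^{O(\sqrt F)}$ times a polynomial. The first polynomial bound holds, more generally, for complex block term decompositions in rank-$(L_f,L_f,1)$ terms of arbitrary sizes. The main step identifies the linear relations of a hidden Khatri–Rao product through the unique solution of a weighted vanishing subspace problem.

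| Notation | Description |
|---|---|
| $F$, $[F]$ | number of terms, and the set $\{1,\dots,F\}$ |
| $k_A,k_B,k_C$ | given lower bounds on the Kruskal ranks |
| $x,\ y,\ \nu$ | $F-k_C,\ \ F-k_A,\ \ F-k_B$ |
| $m$ | $k_A+k_C-F$ |
| $U=\bigoplus_fU_f$, $\Delta_f$ | latent space, and its projector onto $U_f$ |
| $\Lambda^t$, $e_S$ | $t$-th exterior power of $\mathbb C^n$, and its standard basis |

*Table 1. Main notation.*

## 1. Introduction

Quaternion arrays are a convenient representation of color and polarization data. Flamant, Luciani, Miron and Zniyed [6] gave them a multilinear structure and derived the Q-CPD $\mathcal T=[\![A,B,C]\!]$, defined by
$$
\mathcal T_{ijk}=\sum_{f=1}^F a_{if}\,b_{jf}\,c_{kf},\qquad A\in\mathbb H^{N_1\times F},\quad B\in\mathbb R^{N_2\times F},\quad C\in\mathbb H^{N_3\times F}.
$$
They obtained five sufficient conditions for uniqueness [6, §4.3]. Each is an instance of Kruskal's inequality [11], written with the right Kruskal rank $\mathrm k_R(A)$ and the left Kruskal rank $\mathrm k_L(C)$. Their algorithms use alternating least squares, as does that of Miao et al. [15] for a variant with three quaternion factors. Neither work guarantees that the unique decomposition is found.

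For the ordinary CPD, this gap has been closed. Domanov and De Lathauwer [4] gave an algebraic algorithm under Kruskal's condition, of exponential cost in general. Blomenhofer and Lovitz [1] found a geometric proof of Kruskal's theorem, and Sivan [17] gave a polynomial-time algorithm that also covers the Lovitz–Petrov condition [14]. These results do not apply to the Q-CPD. Its complex adjoint has $2F$ rank-one terms in which every column of $B$ occurs twice, which violates both conditions.

The complex adjoint is instead a block term decomposition [2]. The algebraic algorithms for that model tabulated in [5] need a factor matrix that has full column rank or is one block short of it. For an $N\times N\times N$ Q-CPD they therefore stop at $F=N+1$, whereas Kruskal's condition reaches $F=\lfloor 3N/2\rfloor-1$.

Our main result covers the whole range. Throughout, *cost* counts exact arithmetic operations and zero tests in $\mathbb C$, together with Gaussian random draws. An eigenvalue decomposition of order $M$ is counted as $M^3$.

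**Theorem 1.1.** *Let $\mathcal T=[\![A,B,C]\!]$ have $F$ terms, with $B$ real. Let $k_A\le \mathrm k_R(A)$, $k_B\le \mathrm k(B)$ and $k_C\le \mathrm k_L(C)$ be integers such that*
$$k_A+k_B+k_C\ge 2F+2.$$
*There is a randomized algorithm which, given $\mathcal T$ and $F,k_A,k_B,k_C$, returns the $F$ terms with probability one. It uses one eigenvalue decomposition, and its cost is:*

1. *$(N_1N_2N_3)^{O(1)}$ if $k_A+k_C\ge F+F/\log_2F$, and in particular if $k_B\le F-F/\log_2F$;*
2. *$(N_1N_2N_3)^{O(1)}$ if one of $k_A,k_B,k_C$ equals $F$;*
3. *$F^{O(\sqrt F)}(N_1N_2N_3)^{O(1)}$ in every case.*

*The implied constants are absolute.*

The bound $2F+2$ cannot be lowered, since uniqueness can then fail even for real factors [3].

The proof has three ingredients: *(i)* a variational description of the part of a Koszul kernel that comes from the individual terms; *(ii)* a resulting algorithm for rank-$(L_f,L_f,1)$ decompositions under Kruskal's condition; *(iii)* a complementary algorithm for $k_B$ close to $F$.

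Koszul flattenings go back to Strassen [19] and Landsberg and Ottaviani [12]. Koiran [9] and Kothari, Moitra and Wein [10] used such constructions to decompose generic tensors. In our setting the kernel of the flattening generally contains spurious vectors. The new point is that a noncommutative rank computation [8] removes them, right up to Kruskal's bound and for worst-case factors. Ingredient *(iii)* adapts the method of minors of [4, 18].

Section 2 fixes the complex model and the tools. Section 3 proves the structural results, and Section 4 gives the algorithms. Section 5 concludes, and Appendix A contains the choice of parameters.

## 2. Preliminaries

### 2.1. The complex block model

Consider matrices $T_1,\dots,T_N\in\mathbb C^{I\times J}$ of the form
$$
T_j=\sum_{f=1}^F b_{jf}A_fC_f^\top=A\,D_j\,C^\top . \tag{2.1}
$$
From here on, $A=[A_1\cdots A_F]$ and $C=[C_1\cdots C_F]$ are complex partitioned matrices. The blocks $A_f$ and $C_f$ have $L_f\ge1$ columns, and $B=[b_1\cdots b_F]\in\mathbb C^{N\times F}$. The matrix $D_j=\sum_fb_{jf}\Delta_f$ acts on $U=\bigoplus_fU_f$, where $U_f=\mathbb C^{L_f}$. The $f$-th *term* is the family $(b_{jf}A_fC_f^\top)_j$. We write $T(\beta)=\sum_j\beta_jT_j$.

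Our standing hypothesis is the following.

**(K)** The integers $k_A,k_B,k_C$ are at most $F$ and their sum is at least $2F+2$. Any $k_A$ blocks of $A$ have jointly independent columns, and so do any $k_C$ blocks of $C$. Any $k_B$ columns of $B$ are independent.

With the notation of Table 1, (K) gives
$$
k_B\ge x+y+2,\qquad m\ge\nu+2,\qquad k_A=x+m,\qquad k_C=y+m. \tag{2.2}
$$

The complex adjoints of the slices $\mathcal T_{:j:}$ of a Q-CPD satisfy (2.1) with $(I,N,J)=(2N_1,N_2,2N_3)$ and $L_f=2$ [6, §4.2.1]. The block Kruskal ranks of the two complex factors equal the right and left Kruskal ranks of the quaternion factors [6, §2.2.4]. The hypothesis of Theorem 1.1 thus implies (K). Each term of (2.1) is the complex adjoint of a quaternion term, so it suffices to recover the terms of (2.1).

A property is *generic* if it holds on a nonempty Zariski open set. We use this word only for the random choices of the algorithm, never for the factors.

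### 2.2. Two elementary lemmas

For $X\subseteq[F]$, put
$$
B_X=\operatorname{span}\{b_f:f\in X\},\qquad \Gamma_X=\{\gamma\in\mathbb C^J: C_f^\top\gamma=0\text{ for all }f\notin X\}.
$$

**Lemma 2.1.** *Assume (K).*

1. *If $|X|\le t<k_B$, then $B_X$ is the intersection of the spaces $B_Z$ with $Z\supseteq X$ and $|Z|=t$.*
2. *If $|Y|\ge x+1$, then $\Gamma_Y$ is the sum of the spaces $\Gamma_X$ with $X\subseteq Y$ and $|X|=x+1$. Moreover $C_f^\top\Gamma_Y=U_f$ for $f\in Y$.*
3. *The matrix $[D_1C^\top\cdots D_NC^\top]$ has full row rank.*

*Proof.* If $|X|<t$, choose distinct $f,g\notin X$. Then $B_{X\cup\{f\}}\cap B_{X\cup\{g\}}=B_X$, because $|X|+2\le k_B$. Downward induction on $|X|$ proves 1.

The same argument applies to the column spaces of the $C_f$, with $t=k_C-1$. Taking annihilators gives the first claim of 2. The second holds because $f$ and the indices outside $Y$ number at most $k_C$.

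For 3, fix $f\in X$ with $|X|=x+1$. Choose $\beta$ with $\beta^\top b_g=\delta_{fg}$ for $g\in X$. The vectors $(\beta_j\gamma)_j$ with $\gamma\in\Gamma_X$ are mapped onto $U_f$. ∎

The next lemma is the classical simultaneous diagonalization [13].

**Lemma 2.2.** *Let $H_j=PD_jQ$, with $P,Q$ invertible and with the $b_f$ nonzero and pairwise nonproportional. One eigenvalue decomposition yields, with probability one, the projectors $\Pi_f=P\Delta_fP^{-1}$ and the vectors $b_f$ up to scale.*

*Proof.* For random $\theta,\theta'$, the matrix $H(\theta')H(\theta)^{-1}$ has the $F$ distinct eigenvalues $\theta'^\top b_f/\theta^\top b_f$, with spectral projectors $\Pi_f$. Then $\Pi_fH_jH(\theta)^{-1}=(b_{jf}/\theta^\top b_f)\Pi_f$. ∎

### 2.3. Weighted vanishing pairs

We use the following theorem of Ivanyos, Qiao and Subrahmanyam.

**Theorem 2.3** ([8]). *Given square complex matrices $M_1,\dots,M_r$ of order $d$, a subspace $X$ maximizing $\dim X-\dim\sum_iM_iX$ can be computed with $(rd)^{O(1)}$ arithmetic operations.*

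Rectangular matrices are handled by padding with zeros.

Let $\omega_1,\dots,\omega_N$ be bilinear forms on $\mathcal W\times\mathcal V$. Subspaces $X\subseteq\mathcal V$ and $Y\subseteq\mathcal W$ form a *vanishing pair* if $\omega_j(Y,X)=0$ for all $j$; see also [7].

**Lemma 2.4.** *For positive integers $a,b$, a vanishing pair maximizing $a\dim X+b\dim Y$ can be computed at cost polynomial in $a$, $b$, $N$, $\dim\mathcal V$ and $\dim\mathcal W$.*

*Proof.* View $\omega_j$ as a map $M_j:\mathcal V\to\mathcal W^*$, and put $M(X)=\sum_jM_jX$. The best $Y$ for a given $X$ is $M(X)^\perp$. We must therefore maximize $a\dim X-b\dim M(X)$.

Apply Theorem 2.3 to the maps $M_j\otimes E$, where $E$ ranges over the $b\times a$ matrix units. For a subspace $\widehat X\subseteq\mathcal V\otimes\mathbb C^a$, let $X$ be minimal with $\widehat X\subseteq X\otimes\mathbb C^a$. The joint image of $\widehat X$ is $M(X)\otimes\mathbb C^b$. A maximizer is therefore of the form $X\otimes\mathbb C^a$, with $X$ optimal. ∎

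## 3. Koszul kernels: construction and properties

We assume (K) throughout this section.

### 3.1. The spurious relation issue

Our aim is to compute the space
$$
\mathcal R=\Big\{(z_1,\dots,z_N)\in(\mathbb C^J)^N:\ \sum_jD_jC^\top z_j=0\Big\}.
$$
Knowing $\mathcal R$ will allow us to replace $A$ by an invertible matrix. The data give direct access only to the solutions of $\sum_jT_jz_j=0$. These include spurious relations, for which $\sum_jD_jC^\top z_j$ is a nonzero element of $\ker A$.

Fix integers $p,q\ge1$ and put $n=p+q$. Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb C^n$. Take $G=[g_1\cdots g_N]\in\mathbb C^{n\times N}$ such that all vectors $v_f=Gb_f$ are nonzero. Define
$$
\partial=\sum_f(v_f\wedge\cdot)\otimes\Delta_f=\sum_j(g_j\wedge\cdot)\otimes D_j:\ \Lambda^t\otimes U\to\Lambda^{t+1}\otimes U .
$$
Matrices such as $A$, $C$ and $D_j$ always act on the second tensor factor. The Koszul complex of a nonzero vector is exact, so the kernel and the image of $\partial$ in degree $t$ both equal
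$$
\mathcal Z^t=\bigoplus_f(v_f\wedge\Lambda^{t-1})\otimes U_f .
$$

The map $A\partial C^\top=\sum_j(g_j\wedge\cdot)\otimes T_j$ is computable from the data, and so is $C\partial A^\top$. Set
$$
\begin{aligned}
\mathcal V_0=\ker(\partial C^\top)\ &\subseteq\ \mathcal V=\ker(A\partial C^\top)\ \subseteq\ \Lambda^p\otimes\mathbb C^J,\\
\mathcal W_0=\ker(\partial A^\top)\ &\subseteq\ \mathcal W=\ker(C\partial A^\top)\ \subseteq\ \Lambda^q\otimes\mathbb C^I .
\end{aligned}
$$
The spaces $\mathcal V,\mathcal W$ are known, while $\mathcal V_0,\mathcal W_0$ are hidden.

Identify $\Lambda^n$ with $\mathbb C$, and pair degrees $q$ and $p$ by $\langle\zeta\otimes u,\xi\otimes u'\rangle=(\zeta\wedge\xi)\,u^\top u'$. For this pairing, $\mathcal Z^q$ is exactly the annihilator of $\mathcal Z^p$. Indeed, in a basis containing $v_f$, two basis monomials pair nontrivially only if exactly one of them contains $v_f$.

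Now consider the computable forms
$$
\omega_j(\zeta,\xi)=\langle\zeta,T_j\xi\rangle=\langle A^\top\zeta,\,D_jC^\top\xi\rangle,\qquad \zeta\in\mathcal W,\ \xi\in\mathcal V. \tag{3.1}
$$
Since $D_j\mathcal Z^p\subseteq\mathcal Z^p$, the spaces $\mathcal V_0$ and $\mathcal W_0$ form a vanishing pair. We will choose $p$, $q$ and two weights so that no other vanishing pair has as large a weight.

### 3.2. Profiles

For numbers $s_1,\dots,s_{n-1}$ and $P\subseteq[n-1]$, write $s(P)=\sum_{i\in P}s_i$.

**Definition 3.1.** A *profile* consists of positive integers $p,q,s_1,\dots,s_{n-1}$, with $n=p+q$ and $\sum_is_i=x+y+1$, such that:

- **(P1)** $q=1$, or $ps_i\ge x+1$ for all $i$;
- **(P2)** $p=1$, or $qs_i\ge y+1$ for all $i$;
- **(P3)** $s(P)\le k_A$ whenever $|P|\le p+1$, and $s(P)\le k_C$ whenever $|P|\le q+1$.

Its *size* is $\Theta=\binom np$. Its *weights* are
$$
\lambda=\frac{x+y+1}{n-1}-\frac{y+1/2}{q},\qquad \mu=\frac{x+y+1}{n-1}-\frac{x+1/2}{p}.
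$$

Both weights are positive by (P1) and (P2). These two conditions also give, by passing to complements in the second case,
$$
s(P)\ge x+1\ \text{ if }|P|=p,\qquad s(P')\le x\ \text{ if }|P'|=p-1. \tag{3.2}
$$
Transposing all slices exchanges $(A,p,x,\lambda)$ with $(C,q,y,\mu)$ and preserves the definition.

**Lemma 3.2.** *From $F,x,y$ one can construct a profile with:*

1. *$\Theta\le2^F$, in every case;*
2. *$\Theta=2$, if $x+y+1\le\min(k_A,k_C)$;*
3. *$\Theta\le F$, if $m\ge4\min(x,y)+2$;*
4. *$\Theta\le\max(F,2^{2+20F/m})$, if $m\ge20\sqrt F$.*

The proof is in Appendix A. We now fix a profile.

Consider any partition $[F]=\mathcal F_0\sqcup\dots\sqcup\mathcal F_{n-1}$ with $|\mathcal F_i|=s_i$ for $i\ge1$. Put $Z=[F]\setminus\mathcal F_0$. Then
$$
|Z|=x+y+1<k_B,\qquad |\mathcal F_0|=k_A-x-1. \tag{3.3}
$$
Call $G$ *adapted* to the partition if $v_f=e_i$ for $f\in\mathcal F_i$, $i\ge1$, and $v_f$ has a nonzero $e_0$-coordinate for $f\in\mathcal F_0$.

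The vectors $b_f$ with $f\in Z$ are independent, and no other column of $B$ lies in their span. Adapted matrices therefore exist. Their zeroth row can be any $\beta^\top$ such that $\beta^\top b_f=0$ exactly for $f\in Z$, and such vectors $\beta$ are dense in the annihilator of $B_Z$. Adapted matrices appear only in the proofs.

### 3.3. An expansion inequality

**Proposition 3.3.** *The following statements hold for every adapted $G$, and for generic $G$.*

1. *$A$ is injective on $\mathcal Z^p$.*
2. *If $\mathcal Z^p\subseteq\mathcal X\subseteq\ker(A\partial)\subseteq\Lambda^p\otimes U$ and $d=\dim(\mathcal X/\mathcal Z^p)>0$, then*
$$
\dim\Big(A\mathcal Z^p+\sum_jAD_j\mathcal X\Big)>\dim\mathcal Z^p+\frac\lambda\mu\,d. \tag{3.4}
$$

*Proof.* **Step 1: reduction to coordinate vectors.** Regard 1 and 2 as properties of a pair $(V,B)$, where $V=[v_1\cdots v_F]$ has nonzero columns and $B$ is arbitrary. The dimension of $\mathcal Z^p$ does not depend on the pair.

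Both properties are Zariski open. This is clear for 1, which says that $A\partial$ has maximal rank on $\Lambda^{p-1}\otimes U$. For 2, fix $d$. The conditions $\operatorname{im}\partial\subseteq\mathcal X$ and $A\partial\mathcal X=0$, and the negation of (3.4), are closed in $(V,B,\mathcal X)$. The Grassmannian is complete, so the set of pairs admitting such an $\mathcal X$ is closed.

Both properties are invariant under $V\mapsto MV$ for invertible $M$. They are also invariant under $(V,B)\mapsto(V\Sigma,B\Sigma)$ for invertible diagonal $\Sigma$. Indeed, let $\Sigma$ act on $U$ by block scalars. Then $\partial$ and $D_j$ become $\partial\Sigma$ and $D_j\Sigma$, the space $\mathcal Z^p$ is unchanged, and we replace $\mathcal X$ by $\Sigma^{-1}\mathcal X$.

Let $G$ be adapted and $V=GB$. Take $M_t=\operatorname{diag}(t^{-1},1,\dots,1)$. Let $\Sigma_t$ have entry $t/(v_f)_0$ for $f\in\mathcal F_0$, and entry $1$ elsewhere. As $t\to0$, the pair $(M_tV\Sigma_t,B\Sigma_t)$ tends to the pair given by
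$$
v_f=e_i\ \ (f\in\mathcal F_i,\ i\ge0),\qquad b_f=0\ \ (f\in\mathcal F_0),
$$
with the other $b_f$ unchanged. It suffices to prove 1 and 2 for this limit. They then hold for the adapted matrix $G$, and by openness for generic $G$.

**Step 2: the limit configuration.** For $S\subseteq\{0,\dots,n-1\}$, let $U(S)$ be the sum of the $U_f$ with $f\in\bigcup_{i\in S}\mathcal F_i$. Then
$$
\mathcal Z^t=\bigoplus_{|S|=t}e_S\otimes U(S).
$$
If $0\notin S$ and $|S|\le p+1$, then $U(S)$ has at most $k_A$ blocks by (P3). The same holds if $0\in S$ and $|S|=p$, by (3.2) and (3.3). This proves 1.

It also shows that the $d$-dimensional space $\partial\mathcal X\subseteq\mathcal Z^{p+1}\cap\ker A$ involves only sets $S=\{0\}\cup P$ with $P\subseteq[n-1]$ and $|P|=p$.

Let $\mathcal Y$ be the image of $\sum_jAD_j\mathcal X$ in
$$
(\Lambda^p\otimes\mathbb C^I)/A\mathcal Z^p=\bigoplus_{|S|=p}e_S\otimes\big(\mathbb C^I/AU(S)\big).
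$$
We must show that $\dim\mathcal Y>\lambda d/\mu$.

The span of the $D_j$ contains $\Delta_f$ for every $f\in Z$. Let $\xi\in\mathcal X$ and write $\partial\xi=\sum_Se_S\otimes u_S$. For $f\in\mathcal F_i$ with $i\ge1$, we have $e_i\wedge\Delta_f\xi=\sum_{S\ni i}e_S\otimes\Delta_fu_S$. Hence $\mathcal Y$ contains the class
$$
[A\Delta_f\xi]=\sum_{S\ni i}\pm\, e_{S\setminus\{i\}}\otimes[A\Delta_fu_S]. \tag{3.5}
$$

Order the sets $S$ by $\sum_{i\in S}2^i$. The *leading space* of a subspace at $S$ consists of the $S$-coefficients of those of its elements that have no component above $S$. The dimensions of the leading spaces add up to the dimension of the subspace.

Let $X_P$ be the leading space of $\partial\mathcal X$ at $\{0\}\cup P$. For $|P'|=p-1$, let $Y_{P'}$ be that of $\mathcal Y$ at $\{0\}\cup P'$. Deleting $i$ preserves the order among sets containing $i$. So (3.5) gives
$$
Y_{P\setminus\{i\}}\supseteq[A\Delta_fX_P]\qquad\text{for } i\in P,\ f\in\mathcal F_i. \tag{3.6}
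$$

**Step 3: a local inequality.** Suppose that $X_P\neq0$. Put $S=\{0\}\cup P$ and $h=s(P)-x-1$. The space $U(S)$ has $k_A+h$ blocks, and $X_P\subseteq U(S)\cap\ker A$. Hence $h\ge1$. Fix $i\in P$. By (3.2), $s_i-h=x+1-s(P\setminus\{i\})\ge1$.

Put $r_f=\dim\Delta_fX_P$. Split $\mathcal F_i=H\sqcup H'$, where $H$ consists of $h$ indices with the smallest values of $r_f$. The matrix $A$ is injective on the $k_A$ blocks of $U(S)$ outside $H$. This has two consequences:

- An element of $X_P$ whose components in $H$ vanish is zero, so $\dim X_P\le\sum_{f\in H}r_f$.
- The blocks indexed by $H'$ remain independent modulo $AU(S\setminus\{i\})$, so (3.6) gives $\dim Y_{P\setminus\{i\}}\ge\sum_{f\in H'}r_f$.

Therefore $\dim Y_{P\setminus\{i\}}/(s_i-h)\ge\dim X_P/h$. Define
$$
\varphi(P)=\frac{\dim X_P}{s(P)-x-1/2},\qquad \psi(P')=\frac{\dim Y_{P'}}{x+1/2-s(P')}.
$$
For $P'=P\setminus\{i\}$ the two denominators are $h+1/2$ and $s_i-h-1/2$. We have thus shown that
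$$
\psi(P')\ge\varphi(P)\ \text{ whenever }P'\subset P,\ \text{ strictly if }\varphi(P)>0. \tag{3.7}
$$

**Step 4: summation.** There are positive numbers $\alpha_1,\dots,\alpha_{n-1}$, with mean $\mu$, such that $s(P)-x-1/2=\sum_{i\in P}\alpha_i$ whenever $|P|=p$. Take $\alpha_i=\mu$ if $q=1$, and $\alpha_i=s_i-(x+1/2)/p$ otherwise.

Likewise there are positive numbers $\alpha'_l$, with mean $\lambda$, such that whenever $|P'|=p-1$,
$$
x+\tfrac12-s(P')=s([n-1]\setminus P')-y-\tfrac12=\sum_{l\notin P'}\alpha'_l .
$$

Put $\varphi_i=\sum_{P\ni i}\varphi(P)$ and $\psi_l=\sum_{P'\not\ni l}\psi(P')$. Then
$$
d=\sum_i\alpha_i\varphi_i\le(n-1)\mu\max_i\varphi_i,\qquad \dim\mathcal Y\ge\sum_l\alpha'_l\psi_l\ge(n-1)\lambda\min_l\psi_l .
$$

Fix $i$ and $l$. Send a set $P\ni i$ to $P\setminus\{l\}$ if $l\in P$, and to $P\setminus\{i\}$ otherwise. This is a bijection from the $p$-sets containing $i$ to the $(p-1)$-sets avoiding $l$. By (3.7), $\psi_l>\varphi_i$ whenever $\varphi_i>0$. Since $d>0$, it follows that $\min_l\psi_l>\max_i\varphi_i$. Hence $\dim\mathcal Y>\lambda d/\mu$. ∎

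### 3.4. Identification of the hidden kernels

**Theorem 3.4.** *Assume (K) and fix a profile. For generic $G$, the pair $(\mathcal V_0,\mathcal W_0)$ is the unique vanishing pair $(X,Y)$ of the forms (3.1) that maximizes $\lambda\dim X+\mu\dim Y$.*

*Proof.* Let $(X,Y)$ be a vanishing pair. Put $X_0=X\cap\mathcal V_0$ and $Y_0=Y\cap\mathcal W_0$, and let $d=\dim(X/X_0)$ and $d'=\dim(Y/Y_0)$.

The space $\mathcal X=\mathcal Z^p+C^\top X$ lies in $\ker(A\partial)$, and $\dim(\mathcal X/\mathcal Z^p)=d$. The space $\mathcal W_0$ is the full annihilator of $A\mathcal Z^p$. Its subspace $Y_0$ also annihilates every $AD_j\mathcal X$. Proposition 3.3 therefore gives
$$
\mu(\dim\mathcal W_0-\dim Y_0)\ge\lambda d,\quad\text{strictly if }d>0 .
$$
Applying the proposition to the transposed slices gives
$$
\lambda(\dim\mathcal V_0-\dim X_0)\ge\mu d',\quad\text{strictly if }d'>0 .
$$
Adding these inequalities yields
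$$
\lambda\dim\mathcal V_0+\mu\dim\mathcal W_0\ge\lambda\dim X+\mu\dim Y .
$$
Equality forces $d=d'=0$, and then $X=\mathcal V_0$ and $Y=\mathcal W_0$. ∎

**Remark 3.5.** If $k_B\le\min(k_A,k_C)$, we may take $p=q=1$. For two random combinations $S_0,S_1$ of the slices, $\mathcal V$ is then the solution space of $S_0\gamma_1=S_1\gamma_0$. The forms are $\zeta_0^\top T_j\gamma_1-\zeta_1^\top T_j\gamma_0$, and the weights are $\lambda=x+1/2$ and $\mu=y+1/2$. This case covers $N\times N\times N$ Q-CPDs with maximal Kruskal ranks up to $F=\lfloor3N/2\rfloor-1$.

### 3.5. From hidden kernels to relations

For $\xi\in\mathcal V_0$ and a linear functional $\ell$ on $\Lambda^{p+1}$, put $z_j=(\ell\otimes\mathrm{id})(g_j\wedge\xi)\in\mathbb C^J$. Then
$$
\sum_jD_jC^\top z_j=(\ell\otimes\mathrm{id})\,\partial C^\top\xi=0 .
$$
Let $\mathcal R(G)\subseteq\mathcal R$ be the span of all these tuples $(z_j)_j$.

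**Proposition 3.6.** *A linear functional on $(\mathbb C^J)^N$ that does not vanish on $\mathcal R$ does not vanish on $\mathcal R(G)$ for generic $G$.*

*Proof.* Write the functional as $z\mapsto\sum_j\phi_j^\top z_j$, and let $\Phi\in\mathbb C^{N\times J}$ have rows $\phi_j^\top$.

Let $\Omega$ be the Zariski open set of $G$ for which all $v_f$ are nonzero and $C$ is injective on $\mathcal Z^q$. It contains all adapted matrices, by the transposed form of Proposition 3.3. For $G\in\Omega$, taking annihilators gives $\operatorname{im}C^\top+\mathcal Z^p=\Lambda^p\otimes U$. Thus $\partial C^\top$ has constant rank $\dim\mathcal Z^{p+1}$ on $\Omega$.

The functional vanishes on $\mathcal R(G)$ exactly when appending the rows of $\sum_j(g_j\wedge\cdot)\otimes\phi_j^\top$ to $\partial C^\top$ does not increase this rank. That condition is closed in $\Omega$. It therefore either fails generically or holds on all of $\Omega$. We assume the latter and prove that the functional vanishes on $\mathcal R$.

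Let $X\subseteq Z\subseteq[F]$ with $|X|=x+1$ and $|Z|=x+y+1$. Fix a $p$-set $P\subseteq[n-1]$. By (3.2), we can choose the partition so that $\mathcal F_0=[F]\setminus Z$ and $X\subseteq\bigcup_{i\in P}\mathcal F_i$. Let $G$ be adapted to it, with zeroth row $\beta^\top$.

For $\gamma\in\Gamma_X$ we have $e_P\otimes\gamma\in\mathcal V_0$. Taking for $\ell$ the coefficient of $e_0\wedge e_P$ gives $(\beta_j\gamma)_j\in\mathcal R(G)$, so $\beta^\top\Phi\gamma=0$. By density of the admissible $\beta$, we get $\Phi\gamma\in B_Z$. Varying $Z$ and using Lemma 2.1(1), we obtain
$$
\Phi\,\Gamma_X\subseteq B_X\qquad\text{whenever }|X|=x+1. \tag{3.8}
$$

Now let $|Y|=x+2\le k_B$. By (3.8) and Lemma 2.1(2), $\Phi\Gamma_Y\subseteq B_Y$. For $f\in Y$, the coefficient of $b_f$ in $\Phi\gamma$ is a linear function of $\gamma\in\Gamma_Y$. It vanishes on $\Gamma_{Y\setminus\{f\}}$ by (3.8). Hence it equals $u_{f,Y}^\top C_f^\top\gamma$ for a unique $u_{f,Y}\in U_f$.

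Suppose that $Y$ and $Y'$ both contain $f$ and share $x+1$ elements. Restricting to $\Gamma_{Y\cap Y'}$, which $C_f^\top$ maps onto $U_f$, gives $u_{f,Y}=u_{f,Y'}$. Any two $(x+2)$-sets containing $f$ are connected by such exchanges, so $u_f=u_{f,Y}$ does not depend on $Y$.

The spaces $\Gamma_Y$ span $\mathbb C^J$, so $\Phi=\sum_fb_fu_f^\top C_f^\top$. With $u=(u_f)_f$, the functional is $z\mapsto u^\top\sum_jD_jC^\top z_j$. It vanishes on $\mathcal R$.∎## 4. Algorithms for computing the decomposition

### 4.1. The Koszul algorithm

The following procedure replaces $A$ by an invertible matrix and keeps the other two factors.

**Procedure LIFT$(T)$.**

1. Choose a profile.
2. Draw a Gaussian matrix $G$, and compute $\mathcal V$, $\mathcal W$ and the forms (3.1).
3. Compute $\mathcal V_0$ by Lemma 2.4, with the integer weights $2pq(n-1)\lambda$ and $2pq(n-1)\mu$. Compute $\mathcal R(G)$.
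4. Perform steps 2 and 3 independently $NJ$ times. Return a full row rank matrix $[T'_1\cdots T'_N]$ whose kernel is the sum of the spaces $\mathcal R(G)$.

Step 3 is correct with probability one by Theorem 3.4. As long as the accumulated sum is smaller than $\mathcal R$, some functional vanishes on it but not on $\mathcal R$. By Proposition 3.6, the next draw then enlarges the sum with probability one. The final sum is therefore $\mathcal R$.

By Lemma 2.1(3), the output and $[D_1C^\top\cdots D_NC^\top]$ are full row rank matrices with the same kernel. Hence
$$
T'_j=A'D_jC^\top\qquad\text{with }A'\text{ invertible}. \tag{4.1}
$$

**Theorem 4.1.** *Assume (K), with arbitrary and unknown block sizes $L_f$. Given the slices, the integers $F,k_A,k_C$ and a profile of size $\Theta$, the terms of (2.1) can be computed with probability one at cost $(\Theta IJN)^{O(1)}$. In particular, the cost is polynomial in $IJN$ if $m\ge F/\log_2F$ or if $m\ge4\min(x,y)+2$.*

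*Proof.* Apply LIFT to obtain (4.1). The transposed slices $CD_jA'^\top$ satisfy (K), and their right factor has Kruskal rank $F$. Lemma 3.2(3) gives them a profile of size at most $F$. A second application of LIFT, followed by transposition, yields
$$
H_j=A'D_jC'^\top,\qquad A',C'\text{ invertible}.
$$
Since $k_B\ge2$, Lemma 2.2 gives the projectors $\Pi_f=A'\Delta_fA'^{-1}$. The linear system $T_j=PT'_j$, $1\le j\le N$, has the unique solution $P=AA'^{-1}$. The terms are then
$$
P\,\Pi_f\,T'_j=A\Delta_fD_jC^\top=b_{jf}A_fC_f^\top .
$$

All exterior powers used in the first lift have dimension at most $F\Theta$, and the integer weights are $O(F^3)$. Also $F\le I+J$ and $\dim U\le FI$. This proves the cost bound.

The last sentence follows from Lemma 3.2. If $m\ge F/\log_2F$ and $F$ exceeds an absolute constant, then $m\ge20\sqrt F$ and $\Theta\le4F^{20}$. For bounded $F$, use $\Theta\le2^F$. If $m\ge4\min(x,y)+2$, then $\Theta\le F$. ∎

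### 4.2. A real factor of nearly full Kruskal rank

The profiles above can be large when $m$ is small. In that case $\nu\le m-2$ is small as well, and minors of order $2\nu+3$ can be used instead.

**Theorem 4.2.** *Assume (K), with all $L_f=2$ and $2\nu+3\le\max(k_A,k_C)$. The terms of (2.1) can be computed with probability one at cost $F^{O(\nu+1)}(IJN)^{O(1)}$.*

*Proof.* Put $d=2\nu+3$. After a transposition if necessary, $d\le k_C$. By Lemma 2.1(3) and its transpose, the joint column and row spaces of the slices are the column spaces of $A$ and $C$. We may therefore compress to $I,J\le2F$.

Replace the slices temporarily by $k_B$ random linear combinations. With probability one, any $k_B$ of the linear forms $\ell_f(\beta)=\beta^\top b_f$ are then a basis of all linear forms. In this proof, a *monomial* means a product $\prod_f\ell_f^{t_f}$, and its *support* is $\{f:t_f>0\}$. Let $\mathcal I$ be the span of the $d\times d$ minors of $T(\beta)$.

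**Step 1: $\mathcal I$ is spanned by the monomials of degree $d$ with all $t_f\le2$.** One inclusion is the Cauchy–Binet formula.

For the other, take such a monomial, with support $S$. Choose $X$ disjoint from $S$ with $|X|=x$, which is possible because $|S|\le k_C$. Modulo the blocks indexed by $X$, any $m$ further blocks of $A$ are independent. For $S'\subseteq S$, the blocks in $S'$ thus span a space of dimension at least $2\min(|S'|,m)$ in this quotient. Since $2m\ge d$, this is at least $\sum_{f\in S'}t_f$.

Rado's theorem [16] states that a list of subspaces has independent representatives if any $r$ of them span a space of dimension at least $r$. It provides vectors $u_1,\dots,u_d$, with $t_f$ of them in $U_f$, whose images under $A$ are independent in the quotient.

Choose functionals $\zeta_l$ that annihilate the blocks of $A$ indexed by $X$ and are dual to the vectors $Au_k$. Choose $\gamma_k$ so that $C^\top\gamma_k$ agrees with $u_k$ on the $k_C$ blocks outside $X$. The matrix $(\zeta_l^\top T(\beta)\gamma_k)_{l,k}$ is diagonal, and its determinant is the given monomial. By Cauchy–Binet, this determinant lies in $\mathcal I$.

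**Step 2: $\mathcal I$ contains every monomial of degree $d$ whose support has at least $\nu+2$ elements.** Suppose that some $t_f\ge3$. At most $\nu$ exponents are then at least $2$, since otherwise the degree would be at least $2\nu+4$.

Expand one factor $\ell_f$ in $k_B=F-\nu$ forms whose exponents are at most $1$. This decreases $\sum_g\max(t_g-2,0)$ and does not shrink the support. Induction and Step 1 prove the claim.

**Step 3: the annihilator of $\mathcal I$.** For $|S|=\nu+1$, let $\beta_S\neq0$ be the common zero, unique up to scale, of the $\ell_f$ with $f\notin S$. Then $\ell_f(\beta_S)\ne0$ for $f\in S$.

Evaluation at $\beta_S$ annihilates $\mathcal I$, by Step 1. These $M=\binom F{\nu+1}$ evaluations are independent in every degree at least $\nu+1$, because a monomial with support $S$ is nonzero at $\beta_S$ and zero at the other points.

We claim that $\mathcal I$ has codimension at most $M$ among forms of degree $d$. If the support of a monomial has at most $\nu$ elements, we enlarge it by expanding a repeated factor in forms outside the support.

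If the support $S$ has $\nu+1$ elements, fix $f\in S$. Each repeated factor can be expanded in $\ell_f$ and the forms outside $S$. By Step 2, the monomial is then congruent modulo $\mathcal I$ to a multiple of $\ell_f^{\,d-\nu-1}\prod_{g\in S}\ell_g$. This proves the claim, so the $M$ evaluations form a basis of $\mathcal I^\perp$.

**Step 4: recovery.** Compute any basis $\varepsilon_1,\dots,\varepsilon_M$ of $\mathcal I^\perp$. Form the matrices $H_j=(\varepsilon_r(\beta_jh))_{r,h}$, where $h$ runs through a basis of the forms of degree $d-1$. By Step 3,
$$
H_j=P\operatorname{diag}_S\big((\beta_S)_j\big)\,Q,
$$
with $P$ invertible and $Q$ of full row rank. Multiply on the right by a random matrix to make $Q$ square. Lemma 2.2 then gives all the $\beta_S$ up to scale.

Since $\nu+1\le k_A$, the row space of $T(\beta_S)$ is the direct sum of the column spaces of the $C_f$ with $f\in S$. Since $2\nu+2\le k_C$, the row spaces for $S$ and $S'$ intersect in the corresponding sum over $S\cap S'$. The two-dimensional intersections, allowing $S=S'$, are therefore exactly the column spaces of the individual $C_f$.

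Splitting each $T(\beta_S)$ along these spaces gives every $A_fC_f^\top$ up to scale. These $F$ matrices are linearly independent. Indeed, $k_A+k_C-2\ge F-1$, so one left and one right functional can annihilate all but any chosen one of them. Solving the original equations (2.1) for the coefficients now gives the terms.

There are at most $(2F)^{2d}$ minors, each of which can be expanded at cost $F^{O(d)}$. All matrices above have size $F^{O(d)}$, which proves the cost bound. ∎

### 4.3. Proof of Theorem 1.1

Pass to the complex model as in Section 2.1.

Statement 1 follows from Theorem 4.1, together with the inequality $m\ge F-k_B+2$.

For statement 2, if $k_A=F$ or $k_C=F$, then $\min(x,y)=0$ and Theorem 4.1 applies. Otherwise $k_B=F\ge3$ and $\max(k_A,k_C)\ge3$, so Theorem 4.2 applies with $\nu=0$.

For statement 3, suppose first that $m\ge20\sqrt F$. Theorem 4.1 and Lemma 3.2(4) give the cost $2^{O(\sqrt F)}(IJN)^{O(1)}$.

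If $m<20\sqrt F$, then $\nu<20\sqrt F$. When $F$ exceeds an absolute constant, $2\nu+3\le F/2\le\max(k_A,k_C)$, and Theorem 4.2 gives the stated cost. Bounded $F$ is covered by Theorem 4.1 with Lemma 3.2(1). ∎

## 5. Conclusion

Every Q-CPD covered by the uniqueness theorem of [6] can be computed algebraically from exact data. The first four conditions of that theorem each have a Kruskal rank equal to $F$, so they all lead to polynomial cost. The fifth does too, except possibly in the strip
$$
F-F/\log_2F<k_B<F,\qquad k_A+k_C<F+F/\log_2F .
$$
In that strip our general bound is only subexponential. The results concern arithmetic complexity: we have not optimized the exponents, analyzed noisy data or carried out numerical experiments.

## Appendix A. Proof of Lemma 3.2

Suppose that (P1) and (P2) hold. By (3.2), its transpose and (2.2), condition (P3) holds as soon as $2s_i\le m$ for all $i$. By symmetry, we may assume $x\le y$.

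**Case 1.** Take $p=x+1$, $q=y+1$ and all $s_i=1$. Then $n=x+y+2\le F$, and $m\ge2$.

**Case 2.** Take $p=q=1$ and $s_1=x+y+1$. Condition (P3) is the hypothesis.

**Case 3.** Take $p=1$ and $q=\lfloor(x+y+1)/(x+1)\rfloor$. Split $x+y+1$ into $q$ parts lying between $x+1$ and $2x+1$. Then $2s_i\le m$ and $\Theta=q+1\le F$.

**Case 4.** By Case 3 we may assume $m\le4x+1$. Since $F\ge m\ge20\sqrt F$, we have $m\ge400$.

Call a triple $(p,q,g)$ of positive integers *admissible* if $4g\le m$ and the numbers
$$
e_x=pg-x-1,\qquad e_y=qg-y-1
$$
are nonnegative with sum at most $g-1$. Such a triple gives a profile: take $s_1=2g-1-e_x-e_y$ and all other $s_i=g$.

Put $h=\lfloor m/4\rfloor-1$, so that $m/5\le h<x+1$. Define
$$
p=\Big\lceil\frac{x+1}h\Big\rceil,\qquad g=\Big\lceil\frac{x+1}p\Big\rceil,\qquad q=\Big\lceil\frac{y+1}g\Big\rceil .
$$
Then $m/10\le h/2\le g\le h$ and $2\le p\le q\le1+10F/m$. Also $0\le e_x\le p-1$ and $0\le e_y\le g-1$.

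If $e_x+e_y\le g-1$, the triple is admissible. Otherwise consider $(p,q-1,g+1)$. Its two excesses satisfy
$$
0\le e_x+p\le2p-1,\qquad 0\le q-p\le e_y-g+q-1\le q-2 .
$$
Their sum is at most $3(q-1)\le30F/m<m/10\le g$. Since $4(g+1)\le m$, this triple is admissible.

In both cases $n\le2+20F/m$, and $\Theta\le2^n$. ∎
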